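# LOCAL POLYNOMIAL PROJECTION AND TRIGONOMETRIC SERIES: A SHORT PROOF FOR EVERY DEGREE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Huang and Chan (2014) found that local polynomial projection of degree $p\le 3$ has an equivalent kernel of order $2(p+1)$, and that low-frequency sines and cosines are asymptotic eigenvectors of its smoother matrix, with penalty weights that grow with frequency. We give one short proof of both results, for every degree and every symmetric, Lipschitz, compactly supported kernel density. It rests on Pythagoras' theorem and on differentiating the normal equations. The moment condition imposed earlier for $p=3$ turns out to be automatic. For individual interior fitted values under a random design, we obtain the bias rate $h^{2(p+1)}$, with its constant, when the design density is positive with $p+1$ continuous derivatives, the regression function has $2(p+1)$, and $nh^{2p+3}\to\infty$. Examples show that such restrictions on the design and bandwidth are needed. One earlier clause, that frequency $k$ is annihilated when $kh$ tends to a positive constant, is false in general, and we give the correct limit.

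*Key words and phrases:* Bias reduction, equivalent kernel, normal equations, orthogonal polynomials, penalty weight, projection.

## 1. Introduction

Local polynomial regression (Fan and Gijbels (1996)) fits a polynomial in each window and ordinarily keeps only its intercept. Huang and Chen (2008) averaged the whole fitted polynomials instead, and obtained a symmetric smoother matrix $H_p^*$. The main result of Huang and Chan (2014), their Theorem 4, links this matrix to penalized trigonometric regression: a sinusoid of frequency $k$ is reproduced up to an error of order $(kh)^{2(p+1)}$, and the sign of the error corresponds to a penalty increasing in $k$. Their Theorem 1 gives the matching equivalent kernels, bias, and variance for $p\le3$.

In this paper we prove both theorems from two observations. First, the Fourier transform of the equivalent kernel is one minus the squared distance from a complex exponential to the polynomials. The distance has order $p+1$, so its square has order $2(p+1)$ and is positive. Second, the local residuals satisfy the normal equations at every position of the window. Differentiating those equations removes the first $p+1$ terms in the Taylor expansion of the bias, for any smooth design density. We need no explicit inverse of a moment matrix, no direct calculation of moments of convolutions, and no separation of cases by degree or parity.

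Section 2 reviews the estimator and earlier work. Theorem 1 in Section 3 gives the equivalent kernel and, at interior points, the bias and variance. Theorem 2 in Section 4 treats trigonometric series. The statements about the equivalent kernel, the variance, and the penalty weights need only a continuous positive design density, $h\to0$, and $nh\to\infty$. The rates for individual entries need more, as the examples in Section 5 show. Section 6 has concluding remarks. Conditions and complete proofs are in the Appendix.

## 2. Local Polynomial Projection

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from $Y=m(X)+\varepsilon$, where $X$ has density $f$ on $[0,1]$. Let $K$ be a symmetric density on $[-1,1]$ with moments $\mu_j$, and put $K_h(\cdot)=K(\cdot/h)/h$. Throughout, $p\ge0$ is fixed,
$$r=p+1,$$
$\mathcal P$ is the space of polynomials of degree at most $p$, and $\iota=\sqrt{-1}$. For a real or complex function $g$, write $\mathbf g=(g(X_1),\ldots,g(X_n))^T$.

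### 2.1. The smoother matrix

Let $W_x=\operatorname{diag}\{K_h(X_i-x)\}$, and let $Z_x$ have entries $(X_i-x)^j$, $0\le j\le p$. The projection estimate is $H_p^*\mathbf y$, where $\mathbf y=(Y_1,\ldots,Y_n)^T$ and
$$H_p^*=\int_{\mathbb R} W_xZ_x(Z_x^TW_xZ_x)^{-}Z_x^TW_x\,dx. \tag{2.1}$$
The integrand depends neither on the generalized inverse nor on the basis used for $\mathcal P$. Since $\int W_x\,dx=I$, the formula for a weighted residual sum of squares gives
$$\bar{\mathbf g}^T(I-H_p^*)\mathbf g=\int\min_{P\in\mathcal P}\sum_{l=1}^nK_h(X_l-x)\,|g(X_l)-P(X_l)|^2\,dx. \tag{2.2}$$
In particular, $0\le H_p^*\le I$.

A statement *at interior points* concerns row $i$ given $X_i=t$, where $t\in[2h,1-2h]$ may vary with $n$. The symbols $O_P$ and $o_P$ then refer to the other design points. Any given $X_i$ is interior with probability tending to one.

### 2.2. Earlier results

For $p=1$, Huang and Chen (2008) found the $h^4$ bias, He and Huang (2009) studied the boundary, and Huang and Davidson (2010) gave the equivalent kernel. Huang and Chan (2014, Theorem 1) listed the kernels for $p\le3$, with bias of order $h^{2r}$ and variance of order $(nh)^{-1}$. Their Theorem 4 makes three assertions.

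(a) If $kh\to0$, then, with the same formula for sines,
$$H_p^*\cos(2k\pi\mathbf x)=\cos(2k\pi\mathbf x)\{1+O((kh)^{2r})\}. \tag{2.3}$$

(b) The constant in the error term is negative, so that penalty weights increase with frequency, for $p\le2$. The same holds for $p=3$ if
$$(\mu_8-\mu_4^2)(\mu_4-\mu_2^2)>(\mu_6-\mu_2\mu_4)^2. \tag{2.4}$$

(c) The entries of the smoothed sinusoids tend to zero if $kh$ tends to infinity or to a constant.

Härdle and Huang (2020) and Chatla (2022) still quote the bias result for $p\le3$, and we know of no earlier proof for general $p$. Ma (2018) also studies double smoothing beyond the local linear case. We have not had access to the full text of that thesis or to the appendix of Huang and Chan (2014). Our Conditions (A) are therefore modelled on, and weaker than, those of Huang and Chen (2008) in the homoscedastic case.

Several of our ingredients have precedents. Identity (2.2) is the integrated error sum of squares of Huang and Chen (2008). Berlinet (1993) built higher order kernels from orthogonal polynomials. Kiyono (2015) used the squared residual of a sinusoid from a polynomial fit as the frequency response of detrended fluctuation analysis. Ting and Jordan (2018) used the squaring of local residuals to explain why an average of local linear projections leads to a fourth order operator. None of these results is assumed below.

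## 3. Equivalent Kernels for Every Degree

Write $\|\psi\|^2=\int|\psi|^2K$. Let $P_0,P_1,\ldots$ be the monic orthogonal polynomials for this norm, and let $q_j=P_j/\|P_j\|$. Define
$$W_p^*(w)=\sum_{j=0}^p\int (Kq_j)(u)\,(Kq_j)(u+w)\,du,\qquad \gamma=\frac{\|P_r\|^2}{(r!)^2}>0. \tag{3.1}$$
The function $W_p^*$ is even and vanishes outside $[-2,2]$. Put $w_l=(X_l-t)/h$.

**Theorem 1.** *Assume Conditions* (A) *in the Appendix. For every $p\ge0$, the following hold at interior points.*

(a) *The equivalent kernel is $W_p^*$. That is, $(H_p^*)_{il}=0$ for $|w_l|>2$ and, uniformly in $l$,*
$$(H_p^*)_{il}=\frac{W_p^*(w_l)+o_P(1)}{nhf(t)}.$$

(b) *The kernel $W_p^*$ has order $(0,2r)$: its integral is $1$, its moments of orders $1,\ldots,2r-1$ vanish, and its moment of order $2r$ is $(-1)^p(2r)!\,\gamma$. If also $f\in C^r[0,1]$ and $m\in C^{2r}[0,1]$, the conditional bias of $(H_p^*\mathbf y)_i$ given the design is*
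$$(-1)^p\gamma h^{2r}\,\frac{(fm^{(r)})^{(r)}(t)}{f(t)}+o(h^{2r})+O_P\Big(\frac{h^r}{\sqrt{nh}}\Big). \tag{3.2}$$

(c) *The conditional variance of $(H_p^*\mathbf y)_i$ is $\sigma^2\{nhf(t)\}^{-1}\{\int (W_p^*)^2+o_P(1)\}$.*

The proof is in the Appendix. To recover the earlier formulas, note that $q_j$ has the parity of $j$, so the $j$-th term of (3.1) is $(-1)^j(Kq_j)*(Kq_j)$. The polynomials $P_0,\ldots,P_3$ are
$$1,\qquad u,\qquad u^2-\mu_2,\qquad u^3-(\mu_4/\mu_2)u,$$
with squared norms $1$, $\mu_2$, $\mu_4-\mu_2^2$, and $\mu_6-\mu_4^2/\mu_2$. Write $K_{a,b}^*=(u^aK)*(u^bK)$ and $K_a^*=K_{a,a}^*$. The terms $j=0$ and $j=1$ are $K_0^*$ and $-K_1^*/\mu_2$. The terms $j=0,2$ and the terms $j=1,3$ sum, respectively, to
$$\frac{\mu_4K_0^*-2\mu_2K_{0,2}^*+K_2^*}{\mu_4-\mu_2^2}\qquad\text{and}\qquad-\frac{\mu_6K_1^*-2\mu_4K_{1,3}^*+\mu_2K_3^*}{\mu_2\mu_6-\mu_4^2}.$$
These give (2.8), (3.1), and (3.2) of Huang and Chan (2014).

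If asymptotic bias is read from the order of the equivalent kernel, as in their Section 2.2, the first sentence of (b) is their bias result. Formula (3.2) goes further and describes the actual conditional bias. For $p=1$ its leading term is (2.13) of Huang and Chen (2008). Its last term is always negligible beside $(nh)^{-1/2}$, the order of the standard deviation. It is negligible beside $h^{2r}$ when $nh^{2r+1}\to\infty$, which includes the bandwidth $h\asymp n^{-1/(4r+1)}$ that balances squared bias and variance.

## 4. Trigonometric Series and Penalty Weights

A ridge penalty with weight $d$ shrinks a coefficient by the factor $1/(1+d)$. An eigenvalue $\lambda$ thus corresponds to the penalty weight $1/\lambda-1$, as in the mixed model of Huang and Chan (2014, Theorem 3).

Let $k\ge1$ be an integer that may depend on $n$. Put $e_k(x)=e^{2\pi\iota kx}$ and $\theta=2\pi kh$, and define
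$$\lambda(\theta)=\int W_p^*(w)e^{\iota\theta w}\,dw,\qquad \Lambda_{ik}=\frac{(H_p^*\mathbf e_k)_i}{e_k(X_i)},\qquad \hat\lambda_k=\frac1n\sum_{i=1}^n\Lambda_{ik}.$$
These are the multipliers of $e_k$ under the equivalent kernel, under one row of the matrix, and on average over all rows. The last is the Rayleigh quotient $n^{-1}\bar{\mathbf e}_k^TH_p^*\mathbf e_k$. The smoothed cosine and sine at $X_i$ are the real and imaginary parts of $\Lambda_{ik}e_k(X_i)$.

**Theorem 2.** *Assume Conditions* (A). *The following hold for every $p\ge0$.*

(a) *Both $\cos(2k\pi x)$ and $\sin(2k\pi x)$ are exact eigenfunctions of convolution with $W_p^*(\cdot/h)/h$, with eigenvalue*
$$\lambda(\theta)=1-\min_{P\in\mathcal P}\|e^{\iota\theta u}-P\|^2=1-\gamma\theta^{2r}+O(\theta^{2r+1}). \tag{4.1}$$
*If $kh\to0$ and $f\in C^r[0,1]$, then at interior points*
$$\Lambda_{ik}=1-\gamma\theta^{2r}\{a_k(t)+o(1)\}+O_P\Big(\frac{\theta^r}{\sqrt{nh}}\Big),\qquad a_k(t)=\sum_{j=0}^r\binom rj\frac{f^{(j)}(t)}{(2\pi\iota k)^jf(t)}. \tag{4.2}$$
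*In that case $\Lambda_{ik}=1+O_P((kh)^{2r})$ whenever $nh(kh)^{2r}$ is bounded away from zero.*

(b) *The constant $-\gamma$ is negative for every $K$. For $\theta\le1$,*
$$\hat\lambda_k=1-\gamma_n\theta^{2r}+O(\theta^{2r+1}), \tag{4.3}$$
*where the implied constant is absolute, $\gamma_n$ does not depend on $k$, and $\gamma_n\to\gamma$ in probability. There is a $\theta_0>0$, depending only on $K$ and $p$, such that the penalty weights $1/\lambda(2\pi kh)-1$ are positive and strictly increasing in $k$ for $2\pi kh\le\theta_0$. With probability tending to one, so are the weights $1/\hat\lambda_k-1$.*

(c) *For every sequence $k$, $\Lambda_{ik}=\lambda(\theta)+o_P(1)$ at interior points. Hence, in probability, $\Lambda_{ik}\to0$ if $kh\to\infty$, and $\Lambda_{ik}\to\lambda(2\pi c)$ if $kh\to c<\infty$.*

The proof is in the Appendix. Part (a) gives (2.3) exactly as written for the equivalent kernel. For the matrix, under the stated conditions, it gives (2.3) for $e_k$. For cosines and sines it gives an additive error $O_P((kh)^{2r})$, which is also a relative error away from their zeros. The factor $a_k(t)$ is $1$ for a uniform design and $1+O(1/k)$ in general.

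Part (b) includes the boundary rows, and needs neither derivatives of $f$ nor a further bandwidth condition. Since $0\le H_p^*\le I$, it also yields
$$n^{-1}\sum_i|(H_p^*\mathbf e_k)_i-e_k(X_i)|^2\le1-\hat\lambda_k=O((kh)^{2r}).$$
Condition (2.4) can be dropped. Indeed, projecting $u^4$ on $1$ and $u^2-\mu_2$ gives
$$\|P_4\|^2=\mu_8-\mu_4^2-\frac{(\mu_6-\mu_2\mu_4)^2}{\mu_4-\mu_2^2}.$$
Thus (2.4) says only that $\|P_4\|^2>0$. This is true for every symmetric density with a finite eighth moment, including the Gaussian and Epanechnikov kernels.

## 5. Examples

These examples show that the differences between our statements and those in Section 2.2 cannot be avoided under Conditions (A). They play no part in the proofs of the theorems. Examples 3–5 are verified at the end of the Appendix.

1. *Frequencies of order $1/h$.* The function $\lambda$ is entire and $\lambda(0)=1$, so its zeros are isolated. By Theorem 2(c), the assertion that the smoothed sine and cosine vanish asymptotically when $kh\to c$ fails for every $c>0$ outside a discrete set.

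2. *Zeros of the cosine.* Take $p=0$, $k=1$, $t=1/4$, $nh^3\to\infty$, and a smooth $f$ with $f'(t)\ne0$. By (3.2), the smoothed cosine has exact order $h^2$ at $t$, although $\cos(2\pi t)=0$. The error for the matrix must therefore be read additively there.

3. *The boundary.* Take $p=0$, a uniform design, and $X_i=0$. With probability tending to one, the $i$-th entry of $H_0^*\sin(2\pi\mathbf x)$ exceeds a positive multiple of $h$. The rate $h^2$ fails.

4. *Small bandwidths.* Fix $t\in(0,1)$ and $m\in C^{2r}[0,1]$ with $m^{(r)}(t)\ne0$; the choice $m=e_k$ with $k$ fixed is allowed. If the design is uniform and $nh^{2r+1}\to0$, then
$$h^{-r}\sqrt{nh}\,\{(H_p^*\mathbf m)_i-m(t)\}$$
converges in distribution to a nonzero multiple of a standard normal variable. The error is then not $O_P(h^{2r})$.

5. *Rough designs.* Take $t$ and $m$ as in Example 4, let $nh^{2r+1}\to\infty$, and let $f(s)\propto1+(s-t)_+^\alpha$ with $p<\alpha<r$. Then $f\in C^p[0,1]$. For all such $\alpha$ outside a discrete set, the error has exact order $h^{r+\alpha}$. Thus $p$ continuous derivatives of $f$ do not suffice for the rate $h^{2r}$.

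## 6. Concluding Remarks

The doubled order and the sign of the penalty have a common source: by (2.2), $I-H_p^*$ is an average of squared residuals. Once this is used, the degree plays no special role, and the leading bias and penalty constants are both determined by the norm of $P_{p+1}$.

As in (2.3), an asymptotic eigenvector here is an approximate solution of the eigenvalue equation. We make no claim that individual eigenvectors of $H_p^*$ converge to individual sinusoids. That question involves the boundary rows.

## Appendix

**Conditions (A).**

(A1) The density $f$ is continuous and positive on its support $[0,1]$.

(A2) The kernel $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

(A3) The error $\varepsilon$ is independent of $X$, with mean $0$ and variance $\sigma^2<\infty$.

(A4) As $n\to\infty$, $h\to0$ and $nh\to\infty$.

Let $J=[t-2h,t+2h]$ and $\mathbf q=(q_0,\ldots,q_p)^T$. For a function $\psi$ on $[-1,1]$, define the sample and population window averages
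$$\langle\psi\rangle_{n,x}=\frac1{nh}\sum_{l=1}^n(K\psi)\Big(\frac{X_l-x}h\Big),\qquad \langle\psi\rangle_x=\int K(u)\psi(u)f(x+hu)\,du.$$
Put $S_n(x)=\langle\mathbf q\mathbf q^T\rangle_{n,x}$ and $S(x)=\langle\mathbf q\mathbf q^T\rangle_x$. Lemma 1 is a routine sampling bound. Lemmas 2 and 3 contain the two observations of Section 1.

**Lemma 1.** *At interior points there is a $\delta_n=O_P((nh)^{-1/2})$ such that, for all $|x-t|\le h$ and all $\psi\in C^1[-1,1]$,*
$$|\langle\psi\rangle_{n,x}-\langle\psi\rangle_x|\le\delta_n(\|\psi\|_\infty+\|\psi'\|_\infty).$$

**Proof.** Let $F_n$ and $F$ be the empirical and true design distributions, and let $\Delta=\sup_{s\in J}|(F_n-F)([t-2h,s])|$. Integration by parts bounds the left side by $h^{-1}\Delta\int|(K\psi)'|$. It therefore suffices to show that $n\Delta=O_P(\sqrt{nh})$.

The number $N$ of points $X_l\in J$ with $l\ne i$ is binomial, so $N=nF(J)+O_P(\sqrt{nh})$. Given $N$, these points are a sample from the distribution function $G$ of $F(\cdot\mid J)$. Their empirical distribution function $G_N$ satisfies $\Pr(\sqrt N\|G_N-G\|_\infty>z\mid N)\le Ce^{-2z^2}$, with $C$ absolute (Dvoretzky, Kiefer, and Wolfowitz (1956)). Hence
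$$n\Delta\le1+N\|G_N-G\|_\infty+|N-nF(J)|=O_P(\sqrt{nh}).\qquad\square$$

**Lemma 2.** *Let $B$ be a Hermitian form on $C[-1,1]$ with $0\le B(\psi,\psi)\le\|\psi\|_\infty^2$, and with $B(P,P)=0$ for $P\in\mathcal P$. Then, for real $\theta$,*
$$B(e^{\iota\theta u},e^{\iota\theta u})=\sum_{j\ge2r}c_j\theta^j,\qquad c_{2r}=\frac{B(u^r,u^r)}{(r!)^2},\qquad|c_j|\le\frac{2^j}{j!}.$$

**Proof.** By the Cauchy–Schwarz inequality, $|B(u^a,u^b)|\le1$, and $B(u^a,u^b)=0$ unless $a,b\ge r$. Expand both exponentials. $\square$

By orthonormality and the uniform continuity of $f$, we have $S(x)=f(t)I+o(1)$ for $|x-t|\le h$. Lemma 1 then gives, uniformly in such $x$,
$$S_n(x)^{-1}=S(x)^{-1}+O_P((nh)^{-1/2})=f(t)^{-1}I+o_P(1). \tag{A.1}$$
For interior statements we work on the event that these inverses exist, whose probability tends to one. Using the basis $\mathbf q$ in (2.1) and substituting $x=t-hu$ gives
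$$(H_p^*)_{il}=\frac1{nh}\int K(u)K(u+w_l)\,\mathbf q(u)^TS_n(t-hu)^{-1}\mathbf q(u+w_l)\,du. \tag{A.2}$$

**Lemma 3.** *Let $f\in C^r[0,1]$ and $g=g_n\in C^{2r}[0,1]$. Suppose that on $J$ the derivatives $g^{(r)},\ldots,g^{(2r)}$ are bounded uniformly in $n$ and have oscillation tending to zero. Put $M=\sup_J|g^{(r)}|$. Then, at interior points,*
$$(H_p^*\mathbf g)_i-g(t)=(-1)^p\gamma h^{2r}\frac{(fg^{(r)})^{(r)}(t)}{f(t)}+o(h^{2r})+O_P\Big(\frac{Mh^r}{\sqrt{nh}}\Big).$$

**Proof.** Let $|x-t|\le h$ and $|u|\le1$. By Taylor's formula, $g(x+hu)$ is a polynomial of degree at most $p$ in $u$ plus $h^rT(x,u)$, where
$$T(x,u)=\int_0^u\frac{(u-v)^p}{p!}\,g^{(r)}(x+hv)\,dv,\qquad |T|,\ |\partial_uT|\le M.$$
The local fit reproduces the polynomial, so (A.2) gives
$$g(t)-(H_p^*\mathbf g)_i=h^r\int K(u)R_n(t-hu,u)\,du, \tag{A.3}$$
where
$$R_n(x,u)=T(x,u)-\mathbf q(u)^TS_n(x)^{-1}\langle\mathbf q\,T(x,\cdot)\rangle_{n,x}.$$
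Define $R$ in the same way from $S$ and $\langle\cdot\rangle_x$. By Lemma 1 and (A.1), $R_n-R=O_P(M/\sqrt{nh})$ uniformly. It remains to evaluate (A.3) with $R$ in place of $R_n$.

Put $\rho(x,u)=f(x+hu)R(x,u)$. The variable $x$ enters $\rho$ only through translates of $f$ and $g^{(r)}$, so $\rho$ has $r$ continuous derivatives in $x$. The normal equations say that $\int K(u)u^j\rho(x,u)\,du=0$ for every $x$ and every $j\le p$. Differentiating the $j$-th equation $j$ times gives
$$\int K(u)u^j\,\partial_x^j\rho(t,u)\,du=0,\qquad j=0,\ldots,p.$$
Now expand $\rho(t-hu,u)$ about $t$ in its first argument. The terms of orders $0,\ldots,p$ integrate to zero against $K$, and only the remainder survives:
$$f(t)\int K(u)R(t-hu,u)\,du=(-h)^r\int K(u)u^r\int_0^1\frac{(1-s)^p}{p!}\,(\partial_x^r\rho)(t-shu,u)\,ds\,du. \tag{A.4}$$

To find the constant, write $A\approx A'$ if $A-A'$ and its first $r$ derivatives in $x$ tend to zero uniformly. The hypotheses give
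$$f(x+hu)\approx f(x),\qquad T(x,u)\approx g^{(r)}(x)u^r/r!,\qquad S(x)\approx f(x)I.$$
All these derivatives are bounded, and so is $S^{-1}$. By Leibniz' rule and $(S^{-1})'=-S^{-1}S'S^{-1}$, the relation $\approx$ is preserved by the products, integrals, and inverse that define $\rho$. Thus
$$\rho(x,u)\approx\frac{f(x)g^{(r)}(x)}{r!}\Big\{u^r-\mathbf q(u)^T\!\int K(v)\mathbf q(v)v^r\,dv\Big\}=\frac{f(x)g^{(r)}(x)}{r!}P_r(u).$$
Consequently $\partial_x^r\rho(x,u)=(fg^{(r)})^{(r)}(t)P_r(u)/r!+o(1)$ uniformly. Since $\int Ku^rP_r=\|P_r\|^2$, the right side of (A.4) is $(-h)^r\{\gamma\,(fg^{(r)})^{(r)}(t)+o(1)\}$. Substitute this in (A.3). $\square$

**Proof of Theorem 1.** (a) Insert (A.1) in (A.2).

(b) Taking the Fourier transform of (3.1) and using Pythagoras' theorem,
$$\lambda(\theta)=\sum_{j=0}^p\Big|\int K(u)q_j(u)e^{\iota\theta u}\,du\Big|^2=1-\min_{P\in\mathcal P}\|e^{\iota\theta u}-P\|^2. \tag{A.5}$$
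Apply Lemma 2 to the inner product of residuals from $\mathcal P$, for which $B(\psi,\psi)=\min_P\|\psi-P\|^2$ and $c_{2r}=\gamma$. This proves (4.1). The moments of $W_p^*$ are read from the Taylor coefficients of $\lambda$. Formula (3.2) is Lemma 3 with $g=m$.

(c) If $\phi=\phi_n$ is uniformly bounded and vanishes outside $[-2,2]$, then
$$\frac1{nhf(t)}\sum_l\phi(w_l)=\int\phi+o_P(1), \tag{A.6}$$
because the left side has mean $\int\phi+o(1)$ and variance $O(1/(nh))$. The conditional variance is $\sigma^2\sum_l(H_p^*)_{il}^2$. Use (a) and (A.6), with $\phi=(W_p^*)^2$ for the main term and $\phi=1_{[-2,2]}$ for the error. $\square$

**Proof of Theorem 2.** (a) Convolution with an even kernel multiplies a sine or cosine by the Fourier transform of the kernel, and (4.1) was proved above. For (4.2), apply Lemma 3 to $g=e_k/(2\pi k)^{2r}$. Its derivatives up to order $2r$ are bounded by $1$ and oscillate by at most $4\theta$ on $J$, and $M=(2\pi k)^{-r}$. Leibniz' rule gives $(-1)^p(fg^{(r)})^{(r)}/f=-a_ke_k$. Multiplying by $(2\pi k)^{2r}/e_k(t)$ yields (4.2).

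(b) We have $\gamma>0$ because $P_r\ne0$ and $K$ is a density. Let $B_n$ be the integral over $x$ of the sample inner products of residuals, so that
$$B_n(\psi,\psi)=\int\min_{P\in\mathcal P}\langle|\psi-P|^2\rangle_{n,x}\,dx.$$
Lemma 2 applies because $\int\langle1\rangle_{n,x}\,dx=1$. By (2.2) and $e_k(x+hu)=e_k(x)e^{\iota\theta u}$, we have $1-\hat\lambda_k=B_n(e^{\iota\theta u},e^{\iota\theta u})$. This gives (4.3) with $\gamma_n=B_n(u^r,u^r)/(r!)^2$.

For fixed $x\in(0,1)$, Chebyshev's inequality gives $\langle u^j\rangle_{n,x}\to f(x)\mu_j$ in probability. Hence the integrand of $B_n(u^r,u^r)$ tends in probability to $f(x)\|P_r\|^2$. The integrand is at most $\langle1\rangle_{n,x}$, which has uniformly bounded second moment and vanishes outside $[-h,1+h]$. The convergence therefore holds in mean, boundedly in $x$, and integration gives $\gamma_n\to\gamma$.

Finally, let $Q(\theta)$ be a series as in Lemma 2 with $c_{2r}\ge\gamma/2$. For $0<\theta\le1$,
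$$Q(\theta)\le e^2\theta^{2r},\qquad Q'(\theta)\ge\theta^{2r-1}(r\gamma-2e^2\theta).$$
So $Q/(1-Q)$ is positive and strictly increasing on an interval $(0,\theta_0]$ depending only on $\gamma$ and $r$. Apply this to the series for $1-\lambda$ and, on the event $\gamma_n\ge\gamma/2$, to the series for $1-\hat\lambda_k$.

(c) We have $\Lambda_{ik}=\sum_l(H_p^*)_{il}e^{\iota\theta w_l}$. Theorem 1(a) and (A.6), with $\phi(w)=W_p^*(w)e^{\iota\theta w}$ and $\phi=1_{[-2,2]}$, show that this is $\lambda(\theta)+o_P(1)$. The function $\lambda$ is continuous, and it vanishes at infinity by the Riemann–Lebesgue lemma. $\square$

**Verification of Example 3.** For $p=0$, (A.2) remains valid at $t=0$, since $S_n(-hu)>0$ whenever $K(u)>0$. With probability tending to one, at most $3nh$ points lie in $[0,2h]$. Then $S_n(x)\le3\|K\|_\infty$ for $|x|\le h$, and the entry is at least
$$\frac1{3\|K\|_\infty nh}\sum_lK_0^*(w_l)\sin(2\pi hw_l)=\frac{2\pi h}{3\|K\|_\infty}\Big\{\int_0^2wK_0^*(w)\,dw+o_P(1)\Big\}.\qquad\square$$

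**Verification of Examples 4 and 5.** Write $f(s)=f(t)\{1+b(s-t)_+^\alpha\}$, with $b=0$ in Example 4 and $b=1$ in Example 5. Put $\eta=bh^\alpha+(nh)^{-1/2}$. In both cases $h^r=o(\eta)$. The bound of Lemma 1 holds with $f$ replaced by the constant $f(t)$ and $\delta_n$ by $O_P(\eta)$.

The function $m(s)-m^{(r)}(t)s^r/r!$ has $r$-th derivative $O(h)$ on $J$. By the proof of Lemma 3 with these replacements, it contributes $O(h^{2r})+O_P(h^{r+1}\eta)=o_P(h^r\eta)$ to the error. We may therefore take $m(s)=s^r$.

Then $T=u^r$, which can be replaced by $P_r$ without changing $R_n$. We have $\int KP_r=0$, $S_n=f(t)I+O_P(\eta)$, and $\langle\mathbf qP_r\rangle_{n,x}=O_P(\eta)$. So (A.3) gives
$$h^{-r}\{(H_p^*\mathbf m)_i-m(t)\}=\frac1{nhf(t)}\sum_lV(w_l)+O_P(\eta^2), \tag{A.7}$$
where
$$V(w)=\int K(u)K(u+w)\,\mathbf q(u)^T\mathbf q(u+w)\,P_r(u+w)\,du.$$
Orthogonality gives $\int V=0$, and parity gives $V(-w)=(-1)^rV(w)$. The projection of $u\mapsto(v-u)^r$ on $\mathcal P$ is $(v-u)^r-(-1)^rP_r(u)$, whose value at $u=v$ is $(-1)^pP_r(v)$. Substituting $v=u+w$ therefore gives
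$$\int w^rV(w)\,dw=(-1)^p\|P_r\|^2\ne0.$$

If $b=0$, the Lindeberg central limit theorem shows that $\sqrt{nh}$ times (A.7) converges to $N(0,\int V^2)$, and $\int V^2>0$. If $b=1$, then (A.7) equals $h^\alpha\{\int_0^2w^\alpha V(w)\,dw+o_P(1)\}$. This integral is analytic in $\alpha>0$ and nonzero at $\alpha=r$, so its zeros are isolated. $\square$
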